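\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}

\title{Maximal lattice free bodies, antichains and test sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen, Lauritzen and Roune proved that an integral matrix has finitely
many maximal lattice free bodies up to integral translation, and that
in the simplicial case these bodies can be read off from a test set.
We give short, self-contained proofs of both theorems by comparing
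integral right hand sides coordinate by coordinate. Finiteness follows
from Dickson's lemma, with no integer programming. Neither proof uses
the characterization of maximal lattice free bodies by integral points
on their facets.
\end{abstract}

\section{Introduction}

The numbers $5$, $7$ and $8$ generate a semigroup that misses exactly
the natural numbers
$$
1,\ 2,\ 3,\ 4,\ 6,\ 9,\ 11.
$$
In general, the largest integer outside the semigroup generated by
coprime positive integers $y=(y_0,\dots,y_d)$ is their \emph{Frobenius
number} $g(y)$. Thus $g(5,7,8)=11$.

Scarf and Shallcross \cite{SS} expressed $g(y)$ in terms of the maximal
lattice free simplices $\{x\mid Ax\leq b\}$, where the columns of $A$
form a basis for the integral relations among $y_0,\dots,y_d$. Building
on \cite{ELSW} and \cite{Roune}, Jensen, Lauritzen and Roune \cite{JLR}
made this an algorithm in every dimension. They prove two theorems. The
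first \cite[Theorem 4.2]{JLR} says that any integral matrix has
finitely many maximal lattice free bodies up to integral translation.
The second \cite[Theorem 4.6]{JLR} says that in the simplicial case
each body has a distinguished translate spanned by $0$ and $d$ vectors
from a test set.

Their proof of finiteness quotes two results. One says that each facet
of a maximal lattice free polytope has an integral point in its
relative interior \cite[\S3]{Lovasz}. The other, due to Cook, Gerards,
Schrijver and Tardos, bounds the length of the step needed to improve a
non-optimal solution of an integer program \cite[\S17.3]{Schrijver}.
After removing inactive facets and moving an integral point of one
facet to the origin, they use perturbed integer programs to place a
test vector on each remaining facet. The second theorem is obtained by
adapting this argument.

In this paper we work with the vector $b$ instead of the facets. One
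may round $b$ up to an integral vector, and bound it from below by a
translation. Different maximal bodies have incomparable right hand
sides, so Dickson's lemma gives finiteness (Theorem \ref{thm:finite}).
The test set theorem (Theorem \ref{thm:main}) comes from the one line
\eqref{eq:key}, applied to $b$ and to $b+e_i$. The same line shows that
every body produced by the algorithm is lattice free.

The tools are old. Dickson's lemma was applied to test sets by Thomas
\cite{Thomas}, to cutting plane closures by Averkov \cite{Av1}, and to
Scarf's neighbors, one orthant at a time, by Madden \cite{Madden}. We
have not seen it applied directly to the right hand sides of maximal
lattice free bodies. Our proof of finiteness is a different argument
from the one in \cite{JLR}, whereas our proof of the test set theorem
keeps their use of the test set and removes the geometry around it. The
closest precedent for this is \cite[Propositions 4 and 5]{Roune}, where
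the unit step $b\mapsto b+e_i$ is applied to exponent vectors in the
Frobenius problem. The step is also a discrete form of the facet
pushing by which the facet characterization is usually proved (see
\cite{Av2}).

\section{Preliminaries}

For vectors, $u\leq v$ and $u<v$ mean that the inequality holds in
every coordinate. Maxima and ceilings are also taken in each
coordinate, and $e_i$ is the $i$-th unit vector.

\subsection{Polyhedra}

For an integral $m\times n$ matrix $A=(a_{ij})$ and $b\in\RR^m$, put
$$
P_A(b)=\{x\in\RR^n\mid Ax\leq b\}.
$$
Zero rows have no effect on a non-empty $P_A(b)$, so we assume there
are none. The interior of $P_A(b)$ is then given by $Ax<b$. Translation
acts by $P_A(b)-z=P_A(b-Az)$. A non-empty $P_A(b)$ is bounded exactly
when $P_A(0)=\{0\}$, so increasing $b$ preserves boundedness.

\subsection{Antichains}

We include the usual proof of the following lemma.

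\begin{Lemma}[Dickson \cite{Dickson}]\label{lem:dickson}
A set $X\subset\ZZ^m$ that is bounded below has finitely many minimal
elements, and each element of $X$ lies above one of them.
\end{Lemma}
\begin{proof}
An infinite sequence of integers that is bounded below has an infinite
non-decreasing subsequence: take a least term, then a least later term,
and so on. Doing this for each coordinate in turn, we see that every
infinite sequence in $X$ has two comparable terms. Hence it cannot
consist of distinct minimal elements. The second claim holds because
only finitely many elements of $X$ lie below a given one.
\end{proof}

\section{Integer programs and test sets}\label{sect:test}

Fix an integral $m\times n$ matrix $B$ and a cost $c$, by which we mean
an additive map from $\ZZ^n$ to a totally ordered abelian group.
Consider the programs
$$
\min\{cz\mid z\in\ZZ^n,\ Bz\leq u\},\qquad u\in\ZZ^m.
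$$

\begin{Definition}\label{def:test}
A finite set $T\subset\ZZ^n$ of vectors of negative cost is a
\emph{test set} for this family if, in each program, a feasible point
$z$ is optimal exactly when no point of $z+T$ is feasible.
\end{Definition}

The existence of test sets is not needed for Theorems \ref{thm:finite}
and \ref{thm:main}, but it follows at once from Lemma \ref{lem:dickson}
(compare \cite{Thomas}). Let $T$ contain one vector $v$ of negative
cost realizing each minimal element of $\{\max(0,Bv)\mid cv<0\}$. If
$z$ and $z+w$ are feasible and $cw<0$, then some $v\in T$ satisfies
$Bv\leq\max(0,Bw)\leq u-Bz$, and so $z+v$ is feasible.

\section{Maximal lattice free bodies}\label{sect:bodies}

By a \emph{lattice free body} we mean a compact convex set in $\RR^n$
whose interior is non-empty and misses $\ZZ^n$. It is \emph{maximal} if
no other lattice free body contains it. We write $\cM(A)$ for the set
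of maximal lattice free bodies that equal $P_A(b)$ for some
$b\in\RR^m$.

\begin{Theorem}[{\cite[Theorem 4.2]{JLR}}]\label{thm:finite}
For every integral $m\times n$ matrix $A$, the set $\cM(A)/\ZZ^n$ of
translation classes is finite.
\end{Theorem}
\begin{proof}
From each class choose one body $P_A(b)$ that meets the cube $[0,1]^n$.
Then $b_i\geq-\sum_j|a_{ij}|$ for all $i$. We may take $b$ integral:
the body $P_A(\lceil b\rceil)$ contains $P_A(b)$ and has the same
interior integral points, so the two are equal by maximality. If two
chosen vectors satisfy $b\leq b'$, then $P_A(b)\subset P_A(b')$, and
these bodies are again equal. Thus different classes give incomparable
elements of a subset of $\ZZ^m$ that is bounded below. By Lemma
\ref{lem:dickson} there are finitely many.
\end{proof}

The proof applies equally to bodies that are only maximal among the
lattice free bodies of the form $P_A(b)$. Unlike the argument in
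\cite{JLR}, it carries no implicit bound on the number of classes. In
the simplicial case we recover a bound below.

\subsection{Simplices}

From now on $A$ is an integral $(d+1)\times d$ matrix of rank $d\geq1$,
with rows $a_0,\dots,a_d$, and $yA=0$ for a positive integral row
vector $y=(y_0,\dots,y_d)$. Write $K_b=P_A(b)$, and let $B$ be the
matrix with rows $a_1,\dots,a_d$. It is invertible, since $a_0$ is a
linear combination of its rows.

The map $x\mapsto b-Ax$ identifies $K_b$ with
$\{s\in\RR^{d+1}\mid s\geq0,\ ys=yb\}$. So $K_b$ has interior points
exactly when $yb>0$. In this case it is a simplex on which the maximum
of $a_i$ is $b_i$, and therefore $K_b$ determines $b$.

Call $b\in\ZZ^{d+1}$ \emph{tight} if $K_b$ is a lattice free body and
none of $K_{b+e_0},\dots,K_{b+e_d}$ is. If $K_b$ is a maximal lattice
free body, then $b$ is tight, because $K_{\lceil b\rceil}=K_b$ and
$K_{b+e_i}\supsetneq K_b$. This is all we need from maximality in
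\S\ref{sect:main}.

For simplices the pigeonhole principle can replace Lemma
\ref{lem:dickson}, as in the classical bound on the type of a numerical
semigroup. If $(b_1,\dots,b_d)$ and $(b'_1,\dots,b'_d)$ are congruent
modulo $B\ZZ^d$, then after an integral translation $b$ and $b'$ differ
at most in coordinate $0$, so the bodies are nested. Hence
$|\cM(A)/\ZZ^d|\leq|\det B|$.

\subsection{Test vectors on the facets}\label{sect:main}

Following \cite{JLR}, we use the cost
$$
a_0'=a_0+\epsilon a_1+\cdots+\epsilon^d a_d.
$$
As in \cite[\S5]{JLR}, we take $\epsilon>0$ to be infinitesimal. This
means that $a_0'z$ has the sign of the first non-zero entry of $Az$. In
\S\ref{sect:eps} we check that a small real $\epsilon$ works as well.

Let $T$ be any test set for the programs
$$
\min\{a_0'z\mid z\in\ZZ^d,\ Bz\leq u\},\qquad u\in\ZZ^d.
$$
Their feasible sets are the sets
$$
C(b)=\{z\in\ZZ^d\mid a_kz<b_k\text{ for }k=1,\dots,d\},
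\qquad b\in\ZZ^{d+1},
$$
and the interior integral points of $K_b$ are the $z\in C(b)$ with
$a_0z<b_0$. Call $b$ \emph{normalized} if $b_0=0$, $b_1,\dots,b_d>0$
and $0$ is optimal in $C(b)$. These are the conditions in
\cite[Lemma 4.5]{JLR}, and they select one body from each class.

\begin{Lemma}\label{lem:normal}
If $b$ is tight, then $b-Aq$ is normalized for exactly one $q\in\ZZ^d$.
\end{Lemma}
\begin{proof}
Since $K_{b+e_0}$ has an interior integral point and $K_b$ has none,
the minimum of $a_0$ on $C(b)$ is $b_0$. The points attaining it lie in
$K_b$, so they are finite in number. Hence $C(b)$ has an optimal point
$p$, with $a_0p=b_0$, and it is unique because $A$ has rank $d$. The
optimal point of $C(b-Aq)=C(b)-q$ is $p-q$. So $b-Aq$ is normalized
exactly when $q=p$.
\end{proof}

\begin{Theorem}[{\cite[Theorem 4.6 and \S4.3]{JLR}}]\label{thm:main}
Let $b$ be normalized, and suppose that $K_b$ is a maximal lattice free
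body, or just that $b$ is tight. Then there are $z_1,\dots,z_d\in T$
with $b=\max(0,Az_1,\dots,Az_d)$ such that, for $i,j=1,\dots,d$,
\begin{enumerate}[(a)]
\item $a_iz_i>0$,
\item $a_iz_j<a_iz_i$ whenever $j\neq i$,
\item no $z\in T$ satisfies $a_kz<a_kz_k$ for all $k=1,\dots,d$,
\item $a_0z_i\leq0$.
\end{enumerate}
Conversely, if $z_1,\dots,z_d\in T$ satisfy (a)--(d) and
$b=\max(0,Az_1,\dots,Az_d)$, then $K_b$ is lattice free.
\end{Theorem}
\begin{proof}
For every $h\in\ZZ^{d+1}$ with $h_0=0$ and $h_1,\dots,h_d>0$,
\begin{equation}\label{eq:key}
T\cap C(h)=\emptyset\iff h\text{ is normalized}
\implies K_h\text{ is lattice free}.
\end{equation}
The equivalence is Definition \ref{def:test}. The implication holds
because an interior integral point of $K_h$ would be a point of $C(h)$
of negative cost.

By \eqref{eq:key}, the set $T$ misses $C(b)$ but meets $C(b+e_i)$, say
in $z_i$, for each $i=1,\dots,d$. To lie in $C(b+e_i)\setminus C(b)$
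means that
$$
a_iz_i=b_i\qquad\text{and}\qquad a_kz_i<b_k\quad(k\neq0,i).
$$
This gives (a) and (b), and turns $T\cap C(b)=\emptyset$ into (c).
Condition (d) follows from $a_0'z_i<0$, and the formula for $b$ is now
clear.

For the converse, (a), (b) and (d) give $b_0=0$ and $b_i=a_iz_i>0$.
Then (c) says $T\cap C(b)=\emptyset$, and \eqref{eq:key} applies.
\end{proof}

\section{The size of the perturbation}\label{sect:eps}

The statements in \cite[\S4.2]{JLR} ask only that $\epsilon>0$ be
small. For the reader who takes $\epsilon$ to be a real number, we
supply the routine verification that is left implicit there.

\begin{Proposition}
There is an $\epsilon_0>0$, depending only on $A$, such that Lemma
\ref{lem:normal} and Theorem \ref{thm:main} hold for every real
$\epsilon$ with $0<\epsilon<\epsilon_0$.
\end{Proposition}
\begin{proof}
Put $D=|\det B|$ and $w_k=y_k/y_0$, so that $a_0=-\sum_{k=1}^dw_ka_k$.
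Let $W$ be the set of $z\in\ZZ^d$ with $s_k:=D-a_kz\geq0$ for
$k=1,\dots,d$. If $z\in W$ and $0\leq\epsilon^k\leq w_k/2$ for all $k$,
then
$$
a_0'z=\sum_{k=1}^d(w_k-\epsilon^k)(s_k-D)
\geq\frac12\sum_{k=1}^dw_ks_k-D\sum_{k=1}^dw_k.
$$
The case $\epsilon=0$ bounds $a_0z$. Since $z\mapsto s\in\NN^d$ is
injective, both $a_0z$ and $a_0'z$ are positive outside a finite subset
of $W$ that does not depend on $\epsilon$. For each $z$ in this subset,
the polynomial $a_0'z$ has the sign of its lowest non-zero coefficient
once $\epsilon>0$ is small. So below some $\epsilon_0$ the real cost
and the infinitesimal cost have the same sign throughout $W$.

Let $b$ be normalized for either cost. The $k$-th column $v$ of
$DB^{-1}$ lies in $W$ and has $a_0v=-w_kD<0$. Hence $v\notin C(b)$,
which means $b_k\leq D$. It follows that $C(b)$ and all $C(b+e_i)$ lie
in $W$. So the two costs have the same normalized vectors, which gives
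Lemma \ref{lem:normal} and \eqref{eq:key} for the real cost. The only
other use of the cost is in proving (d), and there
$z_i\in C(b+e_i)\subset W$.
\end{proof}

\section{The Frobenius number}

We finish by deriving the application made in \cite[\S6]{JLR}. Let
$y_0,\dots,y_d$ be coprime, let $S$ be the semigroup they generate, and
put $\sigma=y_0+\cdots+y_d$. Suppose that the columns of $A$ are a
$\ZZ$-basis of $\{v\in\ZZ^{d+1}\mid yv=0\}$.

\begin{Corollary}
The number $g(y)+\sigma$ is the maximum of $\sum_{i=1}^dy_i\,a_iz_i$
over the tuples in $T$ that satisfy (a)--(d).
\end{Corollary}
\begin{proof}
For integral $b$, the vectors $b-Az$ with $z\in\ZZ^d$ are all the
integral vectors $s$ with $ys=yb$. One of them is positive exactly when
$yb-\sigma\in S$. So $K_b$ has an interior integral point exactly when
$yb-\sigma\in S$, which is the observation of \cite{SS}. By the
converse in Theorem \ref{thm:main}, every tuple therefore has value at
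most $g(y)+\sigma$.

Now choose an integral $b$ with $yb=g(y)+\sigma>0$. It is tight, since
$g(y)\notin S$ and $g(y)+y_i\in S$ for all $i$. Normalizing $b$ by
Lemma \ref{lem:normal} preserves tightness and the value of $yb$, and
Theorem \ref{thm:main} then gives a tuple with this value.
\end{proof}

\begin{Example}
For $y=(5,7,8)$ take
$$
A=\left(\begin{array}{rr}-1&-2\\3&-2\\-2&3\end{array}\right),\qquad
t_1=\binom10,\quad t_2=\binom01,\quad t_3=\binom11.
$$
Then $T=\{t_1,t_2,t_3\}$ is a test set. Indeed, each $t_i$ has negative
cost, and a feasible point $z$ admits no step from $T$ exactly when its
slack $s=u-Bz$ is one of $(0,0)$, $(1,0)$, $(2,0)$, $(0,1)$, $(0,2)$.
The values $7s_1+8s_2=0,7,14,8,16$ are the least elements of $S$ in
their classes modulo $5$, and each arises from only one $s\in\NN^2$. A
step $v$ changes this value by $5a_0v$. So every non-zero feasible step
from $z$ has $a_0v>0$, and $z$ is optimal.

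Conditions (a)--(d) leave the pairs $(t_1,t_3)$ and $(t_3,t_2)$, with
$b=(0,3,1)^t$ and $b=(0,1,3)^t$. We recover
$$
g(5,7,8)=\max(7\cdot3+8\cdot1,\ 7\cdot1+8\cdot3)-20=11.
$$
\end{Example}

\end{document}
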